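# The Value of a Little Noise: Optimal Welfare Guarantees for Q-Learning in Cheap Talk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a softmax Q-learner that advises a best-responding receiver in a cheap-talk game with aligned preferences, $K$ states and $K$ messages. Calvano, Possnig and Tolvanen (2026) show that, at a small enough temperature, a convergent run loses at most a share $O(1/K)$ of the available surplus. We improve the guarantee to $O(1/K^2)$ by stopping the temperature at a large constant multiple of $1/K^2$. For a class of step sizes we also prove that the learner converges almost surely, and that no choice of temperature and exploration rate gives a guarantee of better order. Below a small constant multiple of $1/K^2$, losses of order $1/K$ return. The proof uses KAM theory to show that a slightly blurred language cannot lock onto the grid of states.

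## 1 Introduction

Consider a platform that lets a learning algorithm turn its data into advice for a user. The two agree on what should be done in every state, but they have no common language. The designer chooses a temperature, which governs how often the algorithm sends a message that looks slightly worse than the best one.

*How much surplus can the designer guarantee? And is the guarantee best when the temperature is driven toward zero?*

Calvano, Possnig and Tolvanen (2026), henceforth CPT, study this problem in a version of Crawford and Sobel (1982) with $K$ states. Their main theorem says that, for small enough temperature and exploration, a convergent learner captures a share $1-O(1/K)$ of the surplus. Their worst language is a staircase, in which pools of states grow one state at a time until they have size of order $\sqrt K$.

Our main result is that the same algorithm captures a share $1-O(1/K^2)$ when its limiting temperature is a large constant times $1/K^2$. The receiver's root-mean-square error is then a bounded number of grid steps, against order $\sqrt K$ steps in the staircase. The guarantee holds from every initial condition. Like CPT's, it applies to convergent runs, and for a class of step sizes we prove that almost every run converges.

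For that class the rate is optimal, and it is attained only at temperatures of order $1/K^2$. A hotter learner randomizes too much, while a colder one can be trapped in a staircase.

The staircase survives at low temperature because the boundary between two pools can hide between two grid points. A positive temperature spreads each boundary over many states, and neighboring pools must then have almost equal length. The difficulty is that the remaining discrepancies do not shrink with $K$, and there are order $K$ pools over which they could add up. We show that they do not.

The results concern the uniform prior and aligned preferences. Our constants are large, so we make no claim about small grids such as the 21 states of CPT's simulations.

## 2 Related Literature

The closest work is CPT, whose model and welfare measure we adopt. We know of no earlier guarantee for this model of better order than theirs. Their tightness result concerns the limit of vanishing temperature and is consistent with our bound. They also report that very slow cooling usually finds full revelation in simulations. Our guarantee needs no slow cooling. Condorelli and Furlan (2023) simulate a related game in which both players learn.

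Inefficient stable languages are familiar from evolutionary and urn models of signaling (Pawlowitsch, 2008; Hu, Skyrms and Tarrès, 2011). Blume, Board and Kawamura (2007) show that noise can raise equilibrium welfare when interests conflict. Here interests coincide, and noise helps by removing bad limits of learning.

Common-interest cheap talk is a quantization problem (Jäger, Metzger and Riedel, 2011). Without uniform exploration, our rest points are the fixed points of soft $k$-means, and our stability condition is the cluster-splitting criterion of Rose (1998). Bad local optima in which several centers share one component, while one center covers several, appear in Jin et al. (2016) and Chen et al. (2020). Our low-temperature example combines that pattern with CPT's staircase.

Last, we borrow from the theory of the Frenkel–Kontorova chain, which slides over a weak periodic potential and is pinned by a strong one (Aubry and Le Daeron, 1983). We construct sliding configurations by the Lagrangian KAM method of Levi and Moser (2001), with the factorization for long-range interactions due to de la Llave (2008). We prove the version we need in full.

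## 3 The Model

The state $X$ is uniform on $\{0,\frac1{K-1},\dots,1\}$. The sender observes it and sends one of $M\ge2$ messages. The receiver chooses $y\in\mathbb R$, and both obtain $-(y-X)^2$. CPT take $M=K$. Their measure of the welfare of a messaging policy $\mu$ is
$$U(\mu)=1-\frac{\mathbb E\big[(X-\mathbb E[X\mid m,\mu])^2\big]}{\operatorname{Var}X}.$$

### 3.1 Algorithmic Cheap Talk

States $x_t$ are drawn independently over time. The sender keeps a table $Q_t$ and draws $m_t$ from
$$\bar\mu_t(x,m)=(1-\varepsilon_t)\mu_t(x,m)+\frac{\varepsilon_t}{M},\qquad \mu_t(x,m)=\frac{e^{Q_t(x,m)/\tau_t}}{\sum_k e^{Q_t(x,k)/\tau_t}}.$$
The receiver plays $y_t(m)=\mathbb E[X\mid m,\bar\mu_t]$. Only the visited entry is updated:
$$Q_{t+1}(x_t,m_t)=(1-\alpha_t)Q_t(x_t,m_t)+\alpha_t\big[-(x_t-y_t(m_t))^2+\eta_t\big].$$
The initial table is arbitrary.

**Assumption 1.**

1. The shocks $\eta_t$ are i.i.d., with mean zero and finite positive variance. Each is independent of the past and of $(x_t,m_t)$.
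2. There are $\tau\in(0,1]$ and $\varepsilon\in(0,1)$ with $|\tau_t-\tau|+|\varepsilon_t-\varepsilon|=O(1/t)$.
3. Step sizes are of one of two kinds. *Calendar* steps are deterministic, with $\alpha_t\in(0,1]$, $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. *Visit-count* steps equal $an^{-\gamma}$ on the $n$th visit to an entry, where $a\in(0,1]$ and $\gamma\in(\frac12,1]$.

CPT index steps by the calendar in their main text and by visits in their appendix. They also let $\tau/\varepsilon^2$ vanish, a restriction that we drop.

We evaluate $U$ at the policy $\bar\mu$ that is actually played. Since $\bar\mu$ is a garbling of $\mu$, our lower bounds on $U(\bar\mu)$ also hold for $U(\mu)$.

## 4 Preliminary results

Write $\mu(Q)$, $\bar\mu(Q)$ and $y(m)$ for the policies and actions that $Q$ induces at the limiting parameters. Let $u(Q)$ be the table with entries $-(x-y(m))^2$.

**Definition 1.** A *rest point* is a policy $\bar\mu(Q)$ with $Q=u(Q)$.

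Suppose two messages induce the same action and are sent from a broad set of states. If low states come to favor one of them slightly, the two actions separate, and this rewards further separation. The next property says that no such opportunity exists.

**Definition 2 (No broad synonyms, NBS).** A rest point satisfies NBS if, whenever $m\ne m'$ and $y(m)=y(m')$,
$$2(1-\varepsilon)\sum_x\mu(x,m)(x-y(m))^2\le\tau\sum_x\bar\mu(x,m).$$

This is a fixed-temperature form of the idea behind CPT's Lemma 1. It is the only consequence of stability that we use.

**Theorem 1.**

1. *Almost surely, if $\bar\mu_t$ converges, its limit is a rest point satisfying NBS.*
2. *There is $a_0=a_0(K,M,\tau,\varepsilon)>0$ such that $\bar\mu_t$ converges almost surely under visit-count steps with $\gamma=1$ and $a\le a_0$.*

We call the learner in part 2 a *slow harmonic learner*. All theorems are proved in the appendix.

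## 5 No Bias

Measure distances in grid steps and put $\sigma=(K-1)\sqrt{\tau/2}$. At a rest point, the boundary between two pools of about $N$ states is blurred over about $\sigma^2/N$ states.

Suppose that $\sigma$ is a large constant and that some pool is much longer than $\sigma$. NBS implies that it uses a single message. The same is then true of its neighbors, whose lengths differ from its own by $O(\sigma)$. There are too many messages for all pools to be long, so in some direction the lengths must gradually fall. In particular, they must cross a range in which $\sigma\ll N\ll\sigma^2$.

In that range each pool is sharp on its own scale, yet each boundary covers many states. On an infinite grid, most average spacings in the range then support a *sliding language*: a solution of the rest-point equations that can be moved continuously along the grid. We show that a sequence of pools can cross these languages only if it is pushed by a substantial outside force. The only such force is the pull of exploration toward the prior mean, which is too weak when $\varepsilon\le\tau$. Hence there is no long pool.

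**Theorem 2.** *There is an absolute constant $C$ such that, if $\tau\ge\max\{C/K^2,1/M^2\}$ and $\varepsilon\le\tau$, every rest point satisfying NBS has $U(\bar\mu)\ge1-C\tau$.*

Our main result adds matching limits on what any tuning can achieve. For a slow harmonic learner, let $\underline U_K(\tau,\varepsilon)$ be the largest number such that $\lim_tU(\bar\mu_t)\ge\underline U_K(\tau,\varepsilon)$ almost surely. The bounds below are uniform in the initial table and in the other details of the learner.

**Theorem 3.** *There are absolute constants $c,C,K_0>0$ such that the following holds for $M=K\ge K_0$.*

1. *Let $\tau\ge C/K^2$ and $\varepsilon\le\tau$. Almost surely, if $\bar\mu_t\to\bar\mu^*$, then $U(\bar\mu^*)\ge1-C\tau$. In particular, at $\tau=C/K^2$,*
$$U(\bar\mu^*)\ge1-\frac{C^2}{K^2}.$$
2. *Let $\tau\le c/K^2$ and $\varepsilon\le K^{-3/2}$, and let the shocks have full support. With positive probability, $\limsup_tU(\bar\mu_t)\le1-c/K$.*
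3. *For slow harmonic learners whose shocks have full support,*
$$\sup_{\tau,\varepsilon}\ \underline U_K(\tau,\varepsilon)=1-\Theta(K^{-2}).$$
*A sequence of parameters attains this order only if $\tau=\Theta(K^{-2})$ and $\varepsilon=O(K^{-2})$.*

Part 1 is the improved guarantee. Part 2 covers the small parameters considered by CPT, and shows that lowering the temperature by a constant factor can raise the worst-case loss by a factor of order $K$. Part 3 identifies the best possible order. For step sizes other than the slow harmonic ones, part 1 is conditional: we do not prove that those learners converge.

## 6 Vocabulary size and robustness

Theorems 1 and 2 allow any number of messages. Suppose that vocabulary is scarce, with $\sqrt C\le M\le K/2$. At $\tau=C/M^2$ and $\varepsilon\le\tau$, a slow harmonic learner almost surely ends with $1-U\le C^2/M^2$.

No language does much better. An optimal one partitions the states into sets of sizes $N_1,\dots,N_M$, so by convexity
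$$1-U\ge\frac{\sum_iN_i(N_i^2-1)}{K(K^2-1)}\ge\frac{K^2/M^2-1}{K^2-1}\ge\frac{3}{4M^2}.$$
With a scarce vocabulary, the learned loss is therefore within a constant factor of the first best.

## 7 Conclusion

The staircase that limits a nearly greedy learner disappears once messages are blurred over a bounded number of states. This raises the welfare guarantee from $1-O(1/K)$ to the optimal order $1-\Theta(1/K^2)$.

Three questions remain open. We do not know whether the transition occurs at a single critical value of $\tau K^2$. We have not proved convergence for general step sizes. Finally, a biased sender exerts a systematic force on the pools, and it would be interesting to know how much bias the guarantee tolerates.

## A Proofs

The positive constants $c$ and $C$ may change from line to line. Auxiliary notation is local to each proof.

### A.1 Proof of Theorem 1

In this subsection constants may depend on all parameters. Products and quotients of tables are entrywise.

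**Averaging.** Fix an entry $(x,m)$. Let $a_t=\alpha_t\mathbf 1\{(x_t,m_t)=(x,m)\}$ and $u_t=-(x-y_t(m))^2$. Visit probabilities are bounded below, so $\sum a_t=\infty$ almost surely. Also $\sum a_t^2$ is bounded, so $\sum a_t\eta_t$ converges. Summation by parts gives, for $t\ge T$,
$$|Q_t(x,m)-\hat Q_t|\le2\sup_{n\ge T}\Big|\sum_{s=T}^na_s\eta_s\Big|,\tag{1}$$
where $\hat Q_t$ is a convex combination of $Q_T(x,m),u_T,\dots,u_{t-1}$ whose weight on $Q_T(x,m)$ tends to zero. Hence $Q_t$ approaches $[-1,0]^{KM}$. If $\bar\mu_t$ converges, then $Q_t\to Q^*$ with $Q^*=u(Q^*)$.

Let $n_t(x,m)$ be one plus the number of visits before $t$, and let $f_t=Kn_t/t$. By the martingale law of large numbers, $f_t-\frac1t\sum_{s<t}\bar\mu_s\to0$. So $f_t$ approaches $[\varepsilon/M,1]^{KM}$, and it converges to $\lim\bar\mu_t$ when that limit exists.

Both kinds of steps give a recursion
$$w_{t+1}=w_t+h_t\big(F(w_t)+\xi_{t+1}+r_t\big).\tag{2}$$
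For calendar steps, $w=Q$, $h_t=\alpha_t$ and $F=\bar\mu\,(u-Q)/K$. For visit-count steps, $w=(Q,f,\varsigma)$ with $\varsigma_t=t^{\gamma-1}$, $h_t=t^{-\gamma}$ and
$$F=\big(aK^{\gamma-1}f^{-\gamma}\bar\mu\,(u-Q),\ \ \varsigma(\bar\mu-f),\ \ (\gamma-1)\varsigma^2\big).$$
Here $F$ is analytic for $f>0$ and $\xi$ is a martingale difference. On compact sets with $f>0$, we have $|\xi_{t+1}|\le C(1+|\eta_t|)$ and $|r_t|\le C/t$. If $\bar\mu_t$ converges, $w_t$ converges to a zero $w^*$ of $F$.

**Broad synonyms are unstable.** The $Q$-block of $DF(w^*)$ is $\Lambda(Du-I)$, where $\Lambda$ is diagonal and its $(x,m)$ entry is a positive function of $\bar\mu(x,m)$. Under visit-count steps, $DF(w^*)$ leaves the subspace $\{Q=0\}$ invariant and has nonpositive eigenvalues there.

Suppose NBS fails for $m,m'$, with common action $y$. The two messages have the same probabilities, and hence the same rates $\Lambda_x$. Perturb column $m$ of $Q$ by $q(x)$ and column $m'$ by $-q(x)$. To first order no other message is affected, the two actions move in opposite directions, and
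$$\delta u(x,m)=2(x-y)\frac{(1-\varepsilon)\sum_{x'}\mu(x',m)(x'-y)q(x')}{\tau\sum_{x'}\bar\mu(x',m)}.$$
Thus $q(x)=\Lambda_x(x-y)/(\lambda+\Lambda_x)$ gives an eigenvector of the $Q$-block with eigenvalue $\lambda$ if
$$2(1-\varepsilon)\sum_x\mu(x,m)(x-y)^2\frac{\Lambda_x}{\lambda+\Lambda_x}=\tau\sum_x\bar\mu(x,m).$$
The left side exceeds the right at $\lambda=0$ and vanishes as $\lambda\to\infty$. So $DF(w^*)$ has a positive eigenvalue.

**Unstable zeros are avoided.** We follow the two-stage argument of Pemantle (1990), allowing for zeros that are not isolated. Write $w-w^*=w^++w^-$, where $w^+$ belongs to the spectral subspace of eigenvalues with positive real part and $w^-$ to the complementary one. By the center-stable manifold theorem (Kelley, 1967), the flow of $F$ has a locally invariant $C^3$ graph $w^+=G(w^-)$, with $G(0)=0$ and $DG(0)=0$.

Put $v(w)=w^+-G(w^-)$ near $w^*$, and extend $v$ so that its first two derivatives are bounded. Invariance gives $Dv\,F=B(w)v$ near $w^*$, where $B$ is continuous and all eigenvalues of $B(w^*)$ have positive real part. Choose an inner product and a small open ball $\mathcal N\ni w^*$ on which $\langle v,Bv\rangle\ge c|v|^2$. Then $v$ vanishes at every zero of $F$ in $\mathcal N$.

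Let $v_t=v(w_t)$, $\Delta_t=v_{t+1}-v_t$ and $k_t=h_t^2+h_t/t$. For large $t$ and $w_t\in\mathcal N$,
$$|\Delta_t|\le Ch_t(1+|\eta_t|),\qquad \mathbb E_t\Delta_t=h_tB(w_t)v_t+O(k_t),\qquad \mathbb E_t|\Delta_t|^2\ge c_0h_t^2,$$
with $c_0>0$. The last bound holds because $Dv(w^*)$ is nonzero on some coordinate of $Q$, and that coordinate receives a nondegenerate shock with probability bounded below.

Condition on the history at a large time $T$, and put $s^2=\sum_{t\ge T}h_t^2$. By Cauchy–Schwarz, $\sum_{t\ge T}k_t=o(s)$. Let $b^2=\min\{1,c_0/8\}$, and let $\rho$ be the first $t\ge T$ with $w_t\notin\mathcal N$ or $|v_t|\ge bs$. For a large constant $R$ and $t<\rho$,
$$\mathbb E_t\min\{|v_{t+1}|^2,R^2s^2\}\ge|v_t|^2+\tfrac12c_0h_t^2-Csk_t.$$
Indeed, the truncation costs at most $4\mathbb E_t[|\Delta_t|^2;|\Delta_t|\ge Rs/2]$, which is at most $c_0h_t^2/2$ because $h_t\le s$ and $\mathbb E\eta_t^2<\infty$. Summing gives
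$$\tfrac12c_0\,\mathbb P(\rho=\infty)-o(1)\le b^2+R^2\,\mathbb P(\rho<\infty).$$
So $\mathbb P(\rho<\infty)$ is bounded below, uniformly in $T$ and the history.

Suppose $\rho<\infty$ and $w_\rho\in\mathcal N$. Use $|v_{t+1}|\ge|v_t|+\langle v_t/|v_t|,\Delta_t\rangle$, with $0/0=0$. Until the process leaves $\mathcal N$, this gives $|v_t|\ge bs-o(s)+Z_t$, where $Z$ is a martingale, stopped at the exit time, with mean zero and variance at most $Cs^2$. By the one-sided Chebyshev inequality, $Z_\infty>-bs/2$ with probability bounded below. In that case the process leaves $\mathcal N$ or $v_t\not\to0$.

Now fix $T_0$, and consider the event that $w_t\in\mathcal N$ for all $t\ge T_0$ and $v_t\to0$. Its conditional probability at every large $T$ is at most $1-c$, so it is null by Lévy's zero–one law. Countably many balls $\mathcal N$ cover the zeros that violate NBS. This proves part 1.

**Convergence.** Let $\gamma=1$ and drop $\varsigma\equiv1$. Put $e=u-Q$ and $d=\bar\mu-f$, so that $F=(a(e+de/f),\,d)$. We work in a compact box, with $f>0$, that contains a neighborhood of $[-1,0]^{KM}\times[\varepsilon/M,1]^{KM}$. Define the entropy-regularized payoff
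$$\Phi(Q)=\sum_{x,m}\big[\bar\mu\,u-(1-\varepsilon)\tau\,\mu\log\mu\big].$$
By the envelope theorem, row $x$ of $\nabla\Phi$ is $\frac{1-\varepsilon}{\tau}(\operatorname{diag}\mu_x-\mu_x\mu_x^\top)e_x$. Hence $\langle\nabla\Phi,e\rangle\ge c|\Pi e|^2$, where $\Pi$ subtracts row means. Since $u$ depends only on $\Pi Q$, the derivative of $e$ in the direction $e$ is $-e+O(|\Pi e|)$. For small $\beta>0$, the function $\Phi_1=\Phi-\beta|e|^2$ therefore satisfies $\langle\nabla\Phi_1,e\rangle\ge\beta|e|^2$ and $|\nabla\Phi_1|\le C|e|$.

For $\Psi=\Phi_1-|d|^2$ we get
$$\langle\nabla\Psi,F\rangle\ge a\beta|e|^2+2|d|^2-Ca|d||e|,$$
with $\beta$ and $C$ independent of $a$. So for each small enough $a$,
$$\langle\nabla\Psi,F\rangle\ge c|F|^2,\qquad|\nabla\Psi|\le C|F|.\tag{3}$$

We finish with a Łojasiewicz argument, as in Tadić (2015). The series $\sum t^{-2/3}\xi_{t+1}$ converges almost surely. Hence $z_t=w_t+\sum_{s\ge t}(\xi_{s+1}+r_s)/s$ satisfies $z_t-w_t=O(t^{-1/3})$, and by (2),
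$$z_{t+1}=z_t+t^{-1}\big(F(z_t)+O(t^{-1/3})\big).$$
Put $b_t=|F(z_t)|+t^{-1/3}$ and $V_t=\Psi(z_t)-C't^{-2/3}$. By (3), for a large random $C'$ we eventually have $V_{t+1}-V_t\ge cb_t^2/t$. So $V_t$ increases to a limit $V$.

The gradient inequality of Łojasiewicz (1965) says that, near any point where an analytic $\Psi$ equals $V$, we have $|\Psi-V|^\vartheta\le C|\nabla\Psi|$ for some $\vartheta\in[\frac12,1)$. By compactness one choice of $\vartheta$ and $C$ works near the whole level set. Thus eventually $(V-V_t)^\vartheta\le Cb_t$, and by concavity
$$(V-V_t)^{1-\vartheta}-(V-V_{t+1})^{1-\vartheta}\ge cb_t/t.$$
Hence $\sum b_t/t<\infty$, so $z_t$ and $w_t$ converge. ∎

### A.2 Proof of Theorem 2

From now on constants are absolute. Rescale so that the states are $1,\dots,K$. The temperature becomes $2\sigma^2$, and $\operatorname{Var}X=(K^2-1)/12$. Write $y_m=y(m)$ and
$$p_m(x)=\mu(x,m),\qquad P_m=\sum_xp_m(x),\qquad\bar x=\frac{K+1}2,\qquad\chi=\frac{\varepsilon K}{(1-\varepsilon)M}.$$
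The receiver's best response is characterized by
$$\sum_{x=1}^Kp_m(x)(x-y_m)=\chi(y_m-\bar x).\tag{4}$$
At a rest point,
$$p_m(x)=\frac{\beta_m(x)}{\sum_k\beta_k(x)},\qquad\beta_k(x)=e^{-(x-y_k)^2/2\sigma^2},\tag{5}$$
and we use this formula for real $x$ as well. NBS says that a message with a synonym has $\sum_xp_m(x)(x-y_m)^2\le\sigma^2(P_m+\chi)$.

Taking the constant in the theorem large, we may assume $\tau\le1/16$ and $\sigma\ge1$. Then $K\ge7$, and the hypotheses give
$$|\chi(y_m-\bar x)|\le2\sigma^2/M,\qquad2\chi\le\sigma/M,\qquad K\le2\sigma M.\tag{6}$$

Let $\mathbb E_m$ be expectation under $\pi_m=p_m/P_m$. Define the *width* $W_m=\mathbb E_m|x-y_m|$ and the distance $D_m=\min_{k\ne m}|y_k-y_m|$. Call $m$ *heavy* if $P_m\ge\sigma/M$, and *light* otherwise. The light messages have total mass $\sum P_m\le\sigma$. By (4) and (6), a heavy message has $|\mathbb E_mx-y_m|\le2\sigma$.

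#### Step 1: Wide messages form regular chains

**Lemma 1.** *For every $m$:*

1. $P_mW_m\le(4D_m+6\sigma)\max\{P_m,\sigma/M\}$.
2. $\mathbb E_m(x-y_m)^2\le C(W_m+1)^2$.

*Proof.* Let $h=D_m$. By reflection, assume $y_k=y_m+h$ for some $k\ne m$. Put $z=x-y_m-h/2$, $q=p_m+p_k$ and $P=P_m+P_k$. Subtracting (4) for $m$ from (4) for $k$ gives
$$\sum_xq\,z\tanh\frac{hz}{2\sigma^2}=\frac h2(P+2\chi).$$
If $h>0$, the inequality $\tanh t\ge t/(1+t)$ for $t\ge0$ yields
$$\sum_xq\,\frac{z^2}{\sigma^2+h|z|/2}\le P+2\chi.$$
If $h=0$, this last inequality is NBS.

Let $\bar z=\sum q|z|/P$ and $\varrho=1+2\chi/P_m$. Cauchy–Schwarz gives $\bar z^2\le\varrho(\sigma^2+h\bar z/2)$, so $\bar z\le\varrho(h/2+\sigma)$. Since $q/p_m$ is nondecreasing, $q/P$ stochastically dominates $\pi_m$. Therefore
$$\mathbb E_m(x-y_m)^+\le h/2+\bar z\le\varrho(h+\sigma).$$
Using $|t|=2t^+-t$, (4) and (6), we obtain $P_mW_m\le2(h+\sigma)(P_m+2\chi)+2\sigma^2/M$. Part 1 follows.

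For part 2, note that $\pi_m$, extended by zero, is log-concave on $\mathbb Z$. Let $W=W_m+1$. By Markov's inequality, some integer within $2W$ of $y_m$ has probability at least $1/(10W)$. On each side, some integer at distance between $20W$ and $22W$ has probability at most $1/(20W)$. Beyond it, log-concavity forces $\pi_m$ to shrink by a factor $2^{-1/(24W)}$ per step. Summing gives the bound. ∎

Define $R_m^\pm(x)=\sum_{k:\,\pm(y_k-y_m)>0}\beta_k(x)/\beta_m(x)$. Call $m$ *wide* if it is heavy and $W_m\ge C_1\sigma$, where $C_1$ is a large constant. Lemma 1 then gives $D_m\ge\sigma$, so
$$R_m^\pm(x\pm t)\ge e^{t/\sigma}R_m^\pm(x)\qquad(t\ge0).\tag{7}$$

**Lemma 2.** *A wide message has a pool $[a_m,b_m]\subseteq[1,K]$, of length $\ell_m\ge\sigma$ and with $y_m$ in its interior, such that:*

1. *$R_m^\pm\le1$ on the pool. Moreover $R_m^+(b_m)=1$ if $b_m<K$, and $R_m^-(a_m)=1$ if $a_m>1$.*
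2. *$p_m(x)\le e^{-\operatorname{dist}(x,[a_m,b_m])/\sigma}$ for every state $x$.*
3. *$y_m=(a_m+b_m)/2+O(\sigma)$ and $\ell_m=4W_m+O(\sigma)$.*

*Proof.* Let $\Gamma=\max\{1,R_m^+,R_m^-\}$, so that $1/(3\Gamma)\le p_m\le1/\Gamma$. Let $[a,b]$ be the set of minimizers of the convex function $\Gamma$ on $[1,K]$, and let $\ell=b-a$. On $(b,K]$ we have $\Gamma=R_m^+$, and on $[1,a)$ we have $\Gamma=R_m^-$. By (7), $1/\Gamma$ decays at rate at least $1/\sigma$ on each side, so $\mathbb E_m\operatorname{dist}(x,[a,b])=O(\sigma)$. As $m$ is heavy, $W_m\le\ell+O(\sigma)$. Hence $\ell\ge\sigma$ for large $C_1$.

By (7), $\Gamma$ can be constant on an interval only if it equals 1 there. This gives parts 1 and 2, and also
$$|p_m(x)-\mathbf 1_{[a,b]}(x)|\le e^{-|x-a|/\sigma}+e^{-|x-b|/\sigma}.$$
With $z=x-(a+b)/2$, it follows that
$$P_m=\ell+O(\sigma),\qquad\sum p_mz=O(\sigma\ell),\qquad\sum p_m|z|=\ell^2/4+O(\sigma\ell).$$
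Also $P_m\ge\lfloor\ell\rfloor/3\ge\ell/6$. Part 3 follows, with constants independent of $C_1$. For large $C_1$ it puts $y_m$ inside the pool. ∎

On the pool of $m$, no action is closer than $y_m$. So distinct pools have disjoint interiors.

**Lemma 3.** *There is a constant $C_2$ with the following property. Let $m$ be wide with $\ell_m\ge C_2\sigma$, and suppose some action lies to the right of $y_m$. Then the next message $k$ on the right is unique and wide, and*
$$y_k-y_m=\ell_m+O(\sigma),\qquad\ell_k=\ell_m+O(\sigma).$$
*The same holds on the left.*

*Proof.* Let $b=b_m$ and $r=b-y_m=\ell_m/2+O(\sigma)$. Since $R_m^+(b)\le1$, every action to the right of $y_m$ is at least $b+r$. Hence $b+r\le K$ and $R_m^+(b)=1$.

The interval $I=[b,b+7\sigma]$ contains at least $6\sigma$ states, and $R_m^+\ge1\ge R_m^-$ on it. So the messages to the right of $m$ have total mass $\sum_k\sum_{x\in I}p_k(x)\ge2\sigma$ on $I$. Light messages account for at most $\sigma$.

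Consider the heavy messages that are not wide and whose actions lie in $[b+r+i\sigma,\,b+r+(i+1)\sigma)$. Each has at least half its mass within $2C_1\sigma$ of its action, so together they have mass $O(\sigma)$. By Lemma 1(2) and Chebyshev's inequality, the fraction of that mass in $I$ is $O(\sigma^2/(r+i\sigma)^2)$. Summing over $i\ge0$ gives mass $O(\sigma^2/r)$, which is at most $\sigma/2$ for large $C_2$.

Thus wide messages to the right of $m$ have mass at least $\sigma/2$ on $I$. Their pools lie to the right of $b$, have disjoint interiors, and have length at least $\sigma$. If the first, that of message $k$, begins at $b+t$, then Lemma 2(2) bounds their mass on $I$ by $C\sigma e^{-t/\sigma}$. So $t=O(\sigma)$.

From $R_k^-(a_k)\le1$ we get $y_k-a_k\le a_k-y_m$. Hence $b+r\le y_k\le b+r+2t$, and Lemma 2(3) gives both estimates. Finally, Lemma 1(1) gives $D_k\ge\ell_m/16-O(\sigma)>2t$. So no other action lies in $[b+r,y_k]$. ∎

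#### Step 2: Sliding languages

We now work on the infinite grid. Let $L=A\sigma$ and $\kappa\in(0,1)$. A *chain* is a real sequence $(y_j)_{j\in\mathbb Z}$ whose gaps $g_j=y_{j+1}-y_j$ lie in $[L,(1+\kappa)L]$. Let $\mathcal D$ be the convex set of complex sequences within sup-distance 4 of a chain. With $p_j$ given by (5), define
$$\mathcal E_j(y)=\frac4L\sum_{x\in\mathbb Z}p_j(x)(x-y_j).$$
Let $\Delta$ be the second-difference matrix: $(\Delta y)_j=y_{j+1}-2y_j+y_{j-1}$.

**Lemma 4.** *For every $\delta>0$ there are $\kappa$ and $A_0$ such that, if $A\ge A_0$ and $\sigma\ge A_0A$, then each $\mathcal E_j$ is holomorphic on $\mathcal D$, $\partial_k\mathcal E_j=\partial_j\mathcal E_k$, and*
$$|\partial_k\mathcal E_j-\Delta_{jk}|\le\delta\,4^{-|j-k|}.$$
*Consequently, for $y,y'\in\mathcal D$,*
$$\big|\mathcal E_j(y')-\mathcal E_j(y)-(\Delta(y'-y))_j\big|\le\delta\sum_k4^{-|j-k|}|y_k'-y_k|.\tag{8}$$

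*Proof.* Here $o(1)$ tends to zero uniformly as $A_0\to\infty$. Let $y\in\mathcal D$ be within 4 of a chain $y^0$ with gaps $g_i$. Fix $x\in[y_i^0,y_{i+1}^0)$, and let $n_k$ be the distance from $k$ to $\{i,i+1\}$.

At $y^0$ we have $\beta_k\le e^{-n_k^2A^2/2}\max\{\beta_i,\beta_{i+1}\}$. Passing to $y$ multiplies $\beta_k$ by $\exp O((1+n_k)A/\sigma)$. So the denominator in (5) does not vanish, and
$$p_{i+1}=S(t)(1+o(1)),\qquad p_i=S(-t)(1+o(1)),\qquad|p_k|\le2e^{-n_kA^2/3},$$
where $S(t)=1/(1+e^{-t})$ and $t=g_i(x-y_i^0-g_i/2)/\sigma^2$. These bounds justify termwise differentiation, also along segments in $\mathcal D$. For $k\ne j$,
$$\partial_k\mathcal E_j=-\frac4{L\sigma^2}\sum_xp_jp_k(x-y_j)(x-y_k),$$
which is symmetric, while
$$\partial_j\mathcal E_j=\frac4{L\sigma^2}\sum_{k\ne j}\sum_xp_jp_k(x-y_j)^2-\frac4L\sum_xp_j.$$

In either formula, consider the terms with given $j\ne k$ and $x\in[y^0_i,y^0_{i+1})$. If $\{j,k\}\ne\{i,i+1\}$, then $n=n_j+n_k\ge\max\{1,|j-k|-1\}$, and these terms contribute at most $CA^2(1+n)^2e^{-nA^2/3}$. The sum of these bounds over $i$ is $o(1)\,4^{-|j-k|}$.

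If $\{j,k\}=\{i,i+1\}$, then $p_jp_k=S'(t)(1+o(1))$. Both $x-y_i$ and $y_{i+1}-x$ equal $\frac{g_i}2\big(1+O((1+|t|)/A^2)\big)$. The values of $t$ have mesh $g_i/\sigma^2=o(1)$ and range over $|t|\le g_i^2/2\sigma^2$. Since $\int S'=1$, these terms contribute
$$\frac4{L\sigma^2}\cdot\frac{\sigma^2}{g_i}\cdot\frac{g_i^2}4\,(1+o(1))=1+O(\kappa)+o(1).$$
Finally, $\frac4L\sum_xp_j=4+O(\kappa)+o(1)$. This proves the derivative bound, and integration gives (8). ∎

The map $\mathcal E$ commutes with shifts of the index and is unchanged when 1 is added to every coordinate. It also satisfies $\mathcal E_0((-y_{-k})_k)=-\mathcal E_0(y)$. In particular, $\mathcal E_j$ vanishes on an arithmetic progression whose $j$th term is an integer.

Call $\omega$ *Diophantine* if $\operatorname{dist}(n\omega,\mathbb Z)\ge1/(10n^2)$ for all $n\ge1$. In each unit interval such numbers have measure at least $1-\pi^2/30>\frac12$.

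**Lemma 5.** *Let $\delta$ in Lemma 4 be a small enough absolute constant. For each Diophantine $\omega\in[L,(1+\kappa)L]$ there is a real-analytic 1-periodic function $\phi_\omega$, with $|\phi_\omega|,|\phi_\omega'|\le C\delta$, such that $H_\omega=\mathrm{id}+\phi_\omega$ satisfies*
$$\mathcal E_j\big((H_\omega(\theta+k\omega))_k\big)=0\qquad\text{for all }j\in\mathbb Z,\ \theta\in\mathbb R.$$
*Moreover, $|\phi_{\omega_1}-\phi_{\omega_2}|\le C\delta|\omega_1-\omega_2|$.*

*Proof.* We use 1-periodic holomorphic functions that are real on $\mathbb R$. Let $\|\cdot\|_\rho$ be the sup norm on $|\operatorname{Im}\theta|<\rho\le1$, and let $\|\cdot\|_0$ be the sup norm on $\mathbb R$. Let $T$ be the shift by $\omega$.

Let $\phi$ be odd with $\|\phi\|_\rho,\|\phi'\|_\rho\le1/20$. Put
$$H=\mathrm{id}+\phi,\qquad Y(\theta)=(H(\theta+k\omega))_k,\qquad e=e_\omega[\phi]=\mathcal E_0(Y),\qquad J_k=\partial_k\mathcal E_0(Y).$$
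Then $e$ is periodic and odd, and $e'=\sum_kJ_kT^kH'$. We must solve $e=0$. Since $Y$ is within distance 2 of a chain, Lemma 4 and Cauchy's estimate give, for $\|\psi\|_\rho\le\frac12$,
$$e_\omega[\phi+H'\psi]=e+e'\psi+\frac{\mathcal L\psi}{H'}+O(\|\psi\|_\rho^2),\tag{9}$$
where
$$\mathcal L\psi=\sum_{k\ne0}q_k(T^k\psi-\psi),\qquad q_k=H'J_kT^kH'.$$

*Inverting $\mathcal L$.* Symmetry of the Jacobian gives $q_{-k}=T^{-k}q_k$. Hence
$$\mathcal L=(1-T^{-1})\,\mathcal B\,(T-1),\qquad\mathcal B=\sum_{k\ge1}(1+\dots+T^{1-k})\,q_k\,(1+\dots+T^{k-1}).$$
For small $\delta$, in each of our norms,
$$\|\mathcal B-1\|\le\|q_1-1\|+\sum_{k\ge2}k^2\|q_k\|\le\tfrac14.$$
Let $\Pi$ subtract the mean. We may replace $\mathcal B$ by $\Pi\mathcal B$ in the factorization. On mean-zero functions $\Pi\mathcal B$ is within $\frac12$ of the identity, so its inverse has norm at most 2. By Fourier series and the Diophantine condition, inverting $T^{\pm1}-1$ on such functions costs a factor $C\zeta^{-3}$ when the strip shrinks by $\zeta$. So $\mathcal L\psi=f$ has a unique continuous mean-zero solution for each mean-zero $f$, and
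$$\|\psi\|_{\rho-\zeta}\le C\zeta^{-6}\|f\|_\rho\qquad(0<\zeta\le\rho).\tag{10}$$
Oddness of $H$ gives $q_k(-\theta)=q_{-k}(\theta)$, so $\mathcal L$ commutes with reflection. Thus $\psi$ is odd when $f$ is.

*Newton's method.* The function $H'e$ is odd, so it has mean zero. Set $\psi=-\mathcal L^{-1}(H'e)$ and $\phi_+=\phi+H'\psi$, which is odd. By (9), (10) and Cauchy's estimate,
$$\|\phi_+-\phi\|_{\rho-2\zeta}+\|\phi_+'-\phi'\|_{\rho-2\zeta}\le C\zeta^{-7}\|e\|_\rho,\qquad\|e_\omega[\phi_+]\|_{\rho-2\zeta}\le C\zeta^{-12}\|e\|_\rho^2.$$
Start from $\phi=0$ and $\rho=1$. Then $e(0)=0$ and $|e'|\le2\delta$, so $\|e\|_1\le4\delta$ by periodicity. Use $\zeta=2^{-n-3}$ at step $n\ge0$. For small $\delta$, induction bounds the $n$th error by $4\delta\,2^{-13n}$ and the $n$th correction by $C\delta\,2^{-6n}$. The smallness conditions on $\phi$ and $\psi$ therefore persist. The limit $\phi_\omega$ is an odd solution with $\|\phi_\omega\|_{1/2}+\|\phi_\omega'\|_{1/2}\le C\delta$.

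*Dependence on $\omega$.* Apply (8) to the sequences $(H_{\omega_2}(\theta+k\omega_i))_k$ for $i=1,2$. Since $\Delta$ annihilates linear sequences,
$$\|e_{\omega_1}[\phi_{\omega_2}]\|_{1/2}\le C\delta|\omega_1-\omega_2|.$$
Write $\phi_{\omega_2}=\phi_{\omega_1}+H_{\omega_1}'\psi$. Then $\psi$ is odd and $\|\psi\|_{1/2}\le C\delta$. Apply (9) and (10) at $\phi_{\omega_1}$ with $\rho=\zeta=\frac14$ to get
$$\|\psi\|_0\le C\delta|\omega_1-\omega_2|+C\|\psi\|_{1/4}^2.$$
By the three-lines theorem, $\|\psi\|_{1/4}^2\le\|\psi\|_0\|\psi\|_{1/2}\le C\delta\|\psi\|_0$. For small $\delta$ the last term is absorbed on the left. ∎

The next lemma shows that changing the spacing of a chain requires a proportionate total force, however gradual the change.

**Lemma 6.** *For small enough absolute $\delta$, every chain and every $n\ge2$ satisfy*
$$|g_{n-1}-g_0|\le3+96\sum_{i\in\mathbb Z}2^{-\operatorname{dist}(i,[0,n])}|\mathcal E_i(y)|.$$

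*Proof.* Fix $\omega$ as in Lemma 5. Write $y_j=H_\omega(\theta_j+j\omega)$ and put
$$d_j=d_j^\omega=\theta_{j+1}-\theta_j,\qquad N_j=\sup_k2^{-|j-k|}|d_k|.$$
We have $|d_j-(g_j-\omega)|<1$. So $d$ is bounded and the supremum is attained.

Compare $y$ with the solution $Y_k=H_\omega(\theta_j+k\omega)$. We have $y_k-Y_k=(1+O(\delta))(\theta_k-\theta_j)$ and $|\theta_k-\theta_j|\le2^{|k-j|+1}N_j$. For small $\delta$, (8) gives
$$|d_j-d_{j-1}|\le|\mathcal E_j(y)|+N_j/8\qquad\text{for all }j.\tag{11}$$

We claim that if $d_{j-1}d_j\le0$, then
$$|d_j|\le\rho_j:=4\sum_i2^{-|i-j|}|\mathcal E_i(y)|.\tag{12}$$
Let $k$ attain $N_j$. Then $N_k=|d_k|$ and $N_{k+1}\le2|d_k|$.

- If $k\ge j$, then $|d_k-d_{k-1}|\ge|d_k|/2$. This follows from the sign change when $k=j$, and from $|d_{k-1}|\le|d_k|/2$ when $k>j$. So (11) gives $|d_k|\le4|\mathcal E_k|$.
- If $k<j$, then $|d_{k+1}|\le|d_k|/2$, and (11) at $k+1$ gives $|d_k|\le4|\mathcal E_{k+1}|$.

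Since $|d_j|\le2^{-|j-k|}|d_k|$, the claim follows.

Now vary $\omega$. By Lemma 5, $|H_{\omega_1}^{-1}-H_{\omega_2}^{-1}|\le|\omega_1-\omega_2|/4$, and so
$$|d_j^{\omega_1}-d_j^{\omega_2}|\ge|\omega_1-\omega_2|/2.$$
The set of $\omega$ satisfying (12) at a given $j$ therefore has diameter at most $4\rho_j$.

If $\omega$ lies between $g_0$ and $g_{n-1}$, at distance at least 1 from both, then $d_0$ and $d_{n-1}$ have opposite signs. So (12) holds for some $j\in\{1,\dots,n-1\}$. Comparing measures,
$$\tfrac12\big(|g_{n-1}-g_0|-3\big)\le4\sum_{j=1}^{n-1}\rho_j\le48\sum_i2^{-\operatorname{dist}(i,[0,n])}|\mathcal E_i(y)|.\qquad∎$$

#### Step 3: The welfare bound

Fix $\delta$ as in Lemmas 5 and 6, and then $\kappa$ and $A_0$ as in Lemma 4. Let $A\ge A_0$ be a large constant and assume $\sigma\ge A_0A$. This holds if $\tau\ge8A_0^2A^2/K^2$. Until $A$ is fixed below, implied constants do not depend on it.

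We claim that every heavy message has $W_m\le L$. Otherwise some wide message has $\ell_m>3L$. Apply Lemma 3 repeatedly in both directions, for as long as pool lengths are at least $L/2$. By (6), it is impossible for all $M$ messages to have pools that long. So in one direction the gaps between consecutive actions fall from above $2L$ to below $L$, in steps of size $O(\sigma)$.

After relabeling, we obtain consecutive wide messages with actions $y_0<\dots<y_n$, all gaps in $[L,(1+\kappa)L]$, and
$$|g_{n-1}-g_0|\ge\kappa L-O(\sigma).\tag{13}$$
Extend them to a chain $\tilde y$ by repeating the first and last gaps, and let $\tilde p$ be its policy (5).

For any $i$, the progression $\lfloor\tilde y_i\rfloor+(k-i)g_i$ differs from $\tilde y_k$ by at most $1+C\sigma(k-i)^2$. So (8) gives
$$|\mathcal E_i(\tilde y)|\le C\sigma\qquad\text{for all }i.\tag{14}$$

When $k=\min\{i,n-i\}\ge3$, we can do better by comparing $\mathcal E_i(\tilde y)$ with (4).

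- If $|x-y_i|\ge kL/2$, compare $\beta_i$ with the weight of the neighbor on the side of $x$. This bounds both $p_i(x)$ and $\tilde p_i(x)$ by $e^{-|x-y_i|/3\sigma}$. Such $x$ contribute at most $C\sigma^2e^{-kA/12}$ to either sum.
- If $|x-y_i|<kL/2$, then the integer $x$ is a state, at distance at least $kL/2$ from $y_0$ and $y_n$. By Lemma 2(1) and (7), $R_n^+(x)$ and $R_0^-(x)$ are at most $e^{-kA/2}$. The same bounds hold for $\tilde y$. Hence $|p_i-\tilde p_i|\le4e^{-kA/2}$, and such $x$ contribute at most $C(kL)^2e^{-kA/2}\le C\sigma^2e^{-kA/12}$ to the difference of the sums.

With (4) and (6), this gives $|\mathcal E_i(\tilde y)|\le C\sigma(1/M+2^{-k})$. Since $n<M$, Lemma 6 and (14) yield $|g_{n-1}-g_0|\le C\sigma$. For a large enough $A$, which we now fix, this contradicts (13). The claim is proved.

By the claim and Lemma 1(2), heavy messages contribute at most $CK\sigma^2$ to $\sum_{m,x}p_m(x)(x-y_m)^2$. For light messages use $|x-y_m|\le K$, Lemma 1(1), $\sum_mD_m\le2K$ and (6). They contribute at most
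$$K\frac\sigma M(8K+6\sigma M)\le22K\sigma^2.$$
Exploration adds at most $\varepsilon(K-1)^2\le2\sigma^2$ to the mean squared error. The mean squared error is therefore $O(\sigma^2)$, and dividing by $\operatorname{Var}X$ gives $1-U(\bar\mu)=O(\tau)$. ∎

### A.3 Proof of Theorem 3

Part 1 follows from Theorems 1 and 2. We keep the units of Section A.2, now with $M=K$.

**Part 2.** Here $\sigma$ is smaller than a small constant and $K$ is large. Let $n=\lfloor\sqrt{K/2}\rfloor$. Divide the highest states into consecutive pools of sizes $2,3,\dots,n$, and make every other state a singleton pool. The larger pools occupy at most $K/3$ states.

Give each pool one message $m$, whose *target* $c_m$ is the center of the pool. At most $K/4$ messages remain. We assign their targets, and choose a tolerance $\delta$, as follows.

- *Case I: $\varepsilon K\le\sigma^2/32$.* The remaining targets are distinct singleton states, and $\delta=\sigma^2$.
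- *Case II: $\varepsilon K>\sigma^2/32$.* The remaining targets all equal $\bar x$, and $\delta=1/20$. Since $\varepsilon\le K^{-3/2}$, we have $K\le1024\,\sigma^{-4}$ in this case.

Let $\mathcal Q(\delta)$ be the box of tables satisfying
$$|Q(x,m)+(x-c_m)^2|\le\delta(1+|x-c_m|)\qquad\text{for all }x,m.$$
We show that $u$ maps $\mathcal Q(\delta)$ into $\mathcal Q(\delta/2)$. It suffices to prove $|y_m-c_m|\le\delta/4$ for all $m$.

Let $d_0$ be the distance from $x$ to the center of its pool, and let $d$ be its distance to a different target $c_m$. Adjacent pool sizes differ by at most one, so $d\ge d_0+\frac12$. In $\mathcal Q(\delta)$, a message of $x$'s own pool exceeds $m$ in value by at least
$$d^2-d_0^2-\delta(2+d+d_0)\ge d/5.$$
Hence $p_m(x)\le e^{-d/(10\sigma^2)}$.

Put $\vartheta=e^{-1/(20\sigma^2)}$, and let $B$ be the largest number of messages sharing a target. Targets lie in $\frac12\mathbb Z$, so $x$ uses messages from outside its pool with probability at most $CB\vartheta e^{-d_0/(10\sigma^2)}$. Each pool is symmetric about its center, and only singleton pools have more than one message. Thus $|\sum_xp_m(x)(x-c_m)|\le CB\vartheta$, and (4) gives
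$$|y_m-c_m|\le\frac{CB\vartheta+\chi|\bar x-c_m|}{P_m+\chi},\qquad\chi|\bar x-c_m|\le\varepsilon K.$$

In Case I, $B=2$. Two messages of the same singleton have probability ratio at most $e$ at that state, so every $P_m\ge\frac14$. The bound is then at most $C\vartheta+\sigma^2/8\le\delta/4$.

In Case II, $B\le K$. If $c_m\ne\bar x$, then $P_m\ge\frac12$ and the bound is at most $CK\vartheta+2K^{-1/2}$. If $c_m=\bar x$, it is at most $CK\vartheta/\varepsilon\le C\sigma^{-10}\vartheta$. Both are below $\delta/4$.

By continuity, for large $t$ the payoff table at parameters $(\tau_t,\varepsilon_t)$ lies in $\mathcal Q(2\delta/3)$ whenever $Q_t\in\mathcal Q(\delta)$. With positive probability the learner begins by cycling many times through all entries. Since shocks have full support, with positive probability the last cycle ends at a time $T$ with $Q_T\in\mathcal Q(\delta/2)$.

With enough cycles, the remaining sums of squared step sizes are as small as we like. By Kolmogorov's maximal inequality, with positive probability the right side of (1), in our units, is then below $\delta/3$ for every entry. On this event, induction gives $Q_t\in\mathcal Q(\delta)$ for all $t\ge T$.

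In this box, every state of a larger pool sends that pool's message with probability at least $\frac12$. The mean squared error is therefore at least
$$\frac1{2K}\sum_{i=2}^n\frac{i(i^2-1)}{12}\ge cK.$$
Dividing by $\operatorname{Var}X$ proves part 2.

**Part 3.** Part 1 and Theorem 1(2) give $\sup\underline U_K\ge1-O(K^{-2})$. For the converse, let $c_*$ be the constant of part 2. An exploratory message is independent of the state, so always $1-U(\bar\mu)\ge\varepsilon$. With part 2, this gives
$$1-\underline U_K\ge\min\{c_*/K,\,K^{-3/2}\}\qquad\text{if }\tau\le c_*/K^2.\tag{15}$$

Now let $\tau>c_*/K^2$, so that $\sigma$ is bounded below, and take any rest point. Put $k=\lceil\sigma/2\rceil\le K/2$ and $Y(x)=\sum_mp_m(x)y_m\in[1,K]$. By (5), the symmetrized Kullback–Leibler divergence between the message distributions at $x$ and $x+k$ equals
$$\frac k{\sigma^2}\big(Y(x+k)-Y(x)\big).$$
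Its sum over $x=1,\dots,K-k$ is at most $k^2K/\sigma^2$. So for at least $K/4$ values of $x$ it is at most $4k^2/\sigma^2=O(1)$.

For these $x$, the inequality $\sum\min\{p,q\}\ge\frac12e^{-\mathrm{KL}(p\|q)}$ (Tsybakov, 2009, Lemma 2.6) gives $\sum_m\min\{p_m(x),p_m(x+k)\}\ge c$. Also $(x-y)^2+(x+k-y)^2\ge k^2/2$ for every $y$, and each state belongs to at most two such pairs. Hence the mean squared error under $\mu$ is at least $c\sigma^2$, whatever the receiver does. By Theorem 1,
$$1-\underline U_K\ge c\max\{\tau,\varepsilon\}\qquad\text{if }\tau>c_*/K^2.\tag{16}$$
Together, (15) and (16) prove part 3. ∎
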